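# How Well Can You Advertise? Tight Approximation Thresholds for Restricted Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Amphibious Influence Maximization* (AIM) problem selects $b_c$ content providers and $b_v$ users to start a cascade. It has no constant-factor approximation unless P = NP, and the algorithm AIM-$\alpha$ of Lin and Lui guarantees the ratio $(1-1/e-\epsilon)\alpha/b_c$. We determine how far this ratio can be improved when the links of each individual user are restricted and everything else is arbitrary.

We assign an explicit number $\tau(m)$ to every list $m$ of provider-to-user probabilities. Under the Independent Cascade model, we prove that it is NP-hard to achieve $\tau(m)+\epsilon$, even if every linked user has the list $m$. Conversely, take any family of lists closed under deleting entries. If the infimum of $\tau$ over the family is at most $1/2$, a randomized polynomial-time algorithm comes within $\epsilon$ of it.

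For example, if each user follows at most $\Delta$ providers, the threshold is exactly $\min\{1-e^{-(1-1/e)},\,1/\Delta\}$. We also find the exact threshold when all link probabilities are at least $p$, and when they all equal $p$. For independent $U[0,1]$ link probabilities, as in the experiments of Lin and Lui, the best ratio of expected spread to expected optimum lies between $0.403$ and $0.469$, unless NP = RP.

## 1 INTRODUCTION

An advertiser who buys space from content providers and also targets their readers has to make two choices that fit together. Chen et al. [7] modeled this as the AIM problem and proved it NP-hard to approximate within any constant. Lin and Lui [12] then gave an algorithm for arbitrary instances. It enumerates sets of $\alpha$ providers, and its guarantee decays like $\alpha/b_c$.

The hard instances of [7] need users who follow many providers, each through a very weak link. Real inputs need not look like this. In the datasets of [12], a user has at most about five links on average, and link probabilities are drawn from $U[0,1]$. We therefore ask: *what is the best possible ratio when we know what the links of a single user may look like?*

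Call the list $m=(m_1,\dots,m_d)$ of a user's nonzero link probabilities her *profile*. For a nonnegative vector $z$, let

$$\Phi(z)=1-\exp\Big(-\sum_i\big(1-e^{-z_i}\big)\Big).$$

Write $\phi$ for the one-dimensional case, and let $\kappa=\phi(1)=1-e^{-(1-1/e)}\approx0.4685$. Define

$$q(m)=1-\prod_i(1-m_i),\qquad \tau(m)=\max_{y\ge0,\ \sum_i y_i=1}\frac{\Phi(m_1y_1,\dots,m_dy_d)}{q(m)}.\tag{1}$$

The denominator is the probability that the user is influenced when all her providers are seeded. In the numerator, her unit of budget is split among her providers, and one coverage loss is paid in each layer.

**Contributions.** Our main result is that the worst single user determines the approximability of the whole network. A *family* $\mathcal M$ is a set of rational profiles closed under taking nonempty sublists. Let $\tau(\mathcal M)=\inf_{m\in\mathcal M}\tau(m)$. AIM($\mathcal M$) denotes AIM on instances in which every user has either no links or a profile in $\mathcal M$.

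**Theorem 1.1 (Main result).** *Fix a family $\mathcal M$ and $\epsilon>0$.*

1. *Under the Independent Cascade (IC) model, it is NP-hard to approximate AIM($\mathcal M$) within $\tau(\mathcal M)+\epsilon$.*
2. *Under the IC or Linear Threshold (LT) model, a randomized polynomial-time algorithm for AIM($\mathcal M$) has expected spread at least $(\min\{\tau(\mathcal M),1/2\}-\epsilon)\cdot OPT$.*

We call $t$ the *threshold* of a class if, for every $\epsilon>0$, the ratio $t-\epsilon$ is achievable in this sense and $t+\epsilon$ is NP-hard. Under IC, the threshold is thus $\tau(\mathcal M)$ whenever $\tau(\mathcal M)\le1/2$. This condition holds, for instance, as soon as a user may have one link of probability at least $0.9$, or two links of probability $1/2$.

We evaluate the threshold for three natural classes. Let

$$\tau_p=\inf_{d\in\{1,2,\dots\}}\frac{1-\exp\big(-d(1-e^{-p/d})\big)}{1-(1-p)^d}.\tag{2}$$

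**Theorem 1.2 (Explicit thresholds).** *Under the IC model, the following hold for every fixed integer $\Delta\ge1$ and rational $p\in(0,1]$.*

| | Restriction | Threshold | Examples |
|---|---|---|---|
| (a) | at most $\Delta$ links per user | $\min\{\kappa,1/\Delta\}$ | $\kappa$ for both $\Delta=1$ and $\Delta=2$ |
| (b) | every link has probability $\ge p$ | $\min\{\kappa,\tau_p\}$ | $\approx0.386$ at $p=0.5$; $\kappa$ for $p\ge0.7$ |
| (c) | every link has probability $p$ | $\tau_p$ | $\approx0.511$ at $p=0.85$; $\kappa$ at $p=1$ |

These values depend neither on the budgets nor on the rank of the link matrix. Allowing a second link per user does not lower the threshold, while a third does. In (c), stronger links can make the problem harder.

We also treat random $U[0,1]$ links (Theorem 7.1). Finally, we give instances with one link per user on which AIM-$\alpha$, with unfavorable tie-breaking, obtains only an $O(\alpha/b_c)$ fraction of the optimum.

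Two cases of the lower bound were essentially known. The constant $\kappa$ for deterministic links comes from adaptive seeding [14], and the bound $1/\Delta$ follows by rescaling the reduction of [7]. Our contribution is the lower bound for every profile, together with the algorithm that matches it. The algorithm serves to prove tightness, and we do not claim that it is practical.

**Paper organization.** Section 2 collects our tools, and Section 3 defines the problem. Section 4 proves the lower bound, and Section 5 gives the algorithm. Section 6 computes the explicit thresholds. Section 7 returns to the setting of Lin and Lui. Sections 8 and 9 discuss related work and open questions.

## 2 BACKGROUND

### 2.1 Influence and submodularity

Under the IC and LT models [11], one can sample in polynomial time a random *reverse reachable set* (RR-set) $R$ of users. Every set $S$ of initially influenced users has expected spread $n\cdot\Pr[R\cap S\neq\emptyset]$, where $n$ is the number of users [4].

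The *multilinear extension* $F(u)$ of a set function $f$ is its expected value on a set containing each element $v$ independently with probability $u_v$. We use two facts about monotone submodular $f$ with $f(\emptyset)=0$ [5].

- $F(\lambda u)\ge\lambda F(u)$ for $\lambda\in[0,1]$.
- If $\sum_v u_v\le b$ for an integer $b$, pipage rounding finds in polynomial time a random set $Y$ with $|Y|\le b$ and $\mathbb E f(Y)\ge F(u)$.

### 2.2 Label Cover and coverage

A *Label Cover* instance is a biregular bipartite graph on $(U,W)$, with a map $\pi_{uw}:\Sigma\to\Sigma$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uw}(\ell(u))=\ell(w)$.

**Theorem 2.1 ([1, 13], in the regular form of [10]).** *For all constants $s>0$ and $h$, there is a polynomial-time reduction from 3SAT to Label Cover with constant $|\Sigma|$ and all degrees in $W$ at least $h$. Satisfiable formulas give fully satisfiable instances. Unsatisfiable formulas give instances in which no labeling satisfies more than an $s$ fraction of the edges.*

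An *$h$-test* is a tuple $r=(w,u_1,\dots,u_h)$ in which the $u_i$ are distinct neighbors of $w\in W$. In a uniformly random test, each $u_i$ is uniform in $U$. The test *collides* in $A\subseteq U\times\Sigma$ if there are $i\ne j$ and $(u_i,\ell),(u_j,\ell')\in A$ with $\pi_{u_iw}(\ell)=\pi_{u_jw}(\ell')$.

**Lemma 2.2 (Collisions).** *In the unsatisfiable case of Theorem 2.1, for all $A$ and $L\ge1$, the fraction of $h$-tests colliding in $A$ is at most $h|A|/(L|U|)+h^2L^2s$.*

**Lemma 2.3 (Coverage gap).** *For every $\delta\in(0,1)$ there are a constant $Q$ and a polynomial-time reduction from 3SAT producing an integer $K$ and an indexed collection $\mathcal S$ of at most $QK$ subsets of a set $\Omega$, each of size $|\Omega|/K$. If the formula is satisfiable, some $K$ of the sets partition $\Omega$. Otherwise, for every $j$, any $j$ of the sets cover at most a $1-e^{-j/K}+\delta$ fraction of $\Omega$.*

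Both lemmas follow Feige's argument [10]; see also [9, Proposition 3.2]. We need the bound on $|\mathcal S|$, so the appendix includes proofs.

## 3 PROBLEM DEFINITION

An instance has a set $C$ of $n_c$ providers, a social network $G=(V,E)$ on $n$ users, a matrix $M\in[0,1]^{C\times V}$, and budgets $1\le b_c\le n_c$ and $1\le b_v\le n$. A *link* is a pair $(c,v)$ with $M_{cv}>0$.

Given $X\subseteq C$ and $Y\subseteq V$, each $c\in X$ influences each $v\in Y$ independently with probability $M_{cv}$. The influenced users then start a cascade in $G$. The expected number of users influenced in the end is

$$\sigma(X,Y)=n\cdot\mathbb E_R\Big[1-\prod_{c\in X,\ v\in R\cap Y}(1-M_{cv})\Big].\tag{3}$$

This function is monotone and submodular in each argument separately.

**Definition 3.1 (AIM [7]).** Maximize $\sigma(X,Y)$ subject to $|X|\le b_c$ and $|Y|\le b_v$. The maximum is denoted by $OPT$.

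**Existing solutions and their limitations.** The algorithm of [7] has ratio $(1-1/e-\epsilon)^3$, but its running time is exponential in the rank of $M$. AIM-$\alpha$ [12] may enumerate $\binom{n_c}{\alpha}$ sets, and it guarantees a constant ratio only for $\alpha=\Omega(b_c)$. Our classes have unbounded rank and budgets, so neither result gives a constant ratio for them in polynomial time.

## 4 LOWER BOUND

Part 1 of Theorem 1.1 follows from the next theorem, by choosing $m\in\mathcal M$ with $\tau(m)$ close to $\tau(\mathcal M)$.

**Theorem 4.1 (Lower bound).** *For every rational profile $m$ and $\epsilon>0$, AIM under the IC model is NP-hard to approximate within $\tau(m)+\epsilon$. This holds even if every linked user has profile $m$ and every edge of $G$ has probability one.*

The reduction imposes three losses at once. Label Cover prevents a user from benefiting from two providers. One coverage gap acts on the providers, and a second acts on the users. For unequal $m_i$, we must also stop a solution from gaining by spending its provider budget only on the strongest links. We do so by giving each position in the profile a price.

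### 4.1 Prices

Let $\Gamma$ be the maximum of $\sum_i(1-e^{-m_iy_i})$ over the simplex, attained at $y$. Then $\tau(m)=(1-e^{-\Gamma})/q(m)$.

By optimality, there is $\mu>0$ with $m_ie^{-m_iy_i}\le\mu$ for all $i$, with equality when $y_i>0$. Hence $y_i$ maximizes the concave function $1-e^{-m_it}-\mu t$ over $t\ge0$. Call this maximum $\gamma_i\ge0$. We obtain

$$1-e^{-m_it}\le\gamma_i+\mu t\quad(t\ge0),\qquad \mu+\sum_i\gamma_i=\Gamma.\tag{4}$$

Fix a small $\eta>0$, and put $k_i=\lfloor\gamma_i/\eta\rfloor+1$ and $k=\sum_ik_i$. Then

$$\gamma_i\le\eta k_i,\qquad \mu+\eta k\le\Gamma+d\eta.\tag{5}$$

### 4.2 Construction

Given a formula, apply Lemma 2.3 with $\delta=\eta/k$ to obtain $\Omega,\mathcal S,K,Q$. Put $L=dk/\eta$. Apply Theorem 2.1 to the same formula with $h=d$ and $s=\eta/(Qd^2L^2)$.

Let $\mathcal T$ be the set of tuples $r=(w,u_1,\dots,u_d,j_1,\dots,j_d)$ that consist of a $d$-test and indices $j_i\in[k_i]$. The instance has three kinds of nodes.

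- **Providers.** There is a provider $(i,j,u,\ell,S)$ for all $i\in[d]$, $j\in[k_i]$, $u\in U$, $\ell\in\Sigma$ and $S\in\mathcal S$.
- **Relay users.** There is a relay $(r,\ell_1,\dots,\ell_d,S,S')$ for all $r\in\mathcal T$, all $S,S'\in\mathcal S$, and all labels with $\pi_{u_1w}(\ell_1)=\dots=\pi_{u_dw}(\ell_d)$. For each $i$, it has a link of probability $m_i$ from provider $(i,j_i,u_i,\ell_i,S)$. We say that it *belongs* to the pair $(r,S)$.
- **Target users.** There are $N$ copies of each $(r,\omega,\omega')\in\mathcal T\times\Omega\times\Omega$. Targets have no links.

The relay above has an edge of probability one to every target in $\{r\}\times S\times S'$, and $G$ has no other edges. Let $n_0=N|\mathcal T||\Omega|^2$ be the number of targets. Choose $N$ so that there are at most $\eta n_0$ relays. The budgets are

$$b_c=k|U|K,\qquad b_v=|\mathcal T|K^2.$$

The construction takes polynomial time, and every relay has profile $m$.

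### 4.3 Analysis

**Lemma 4.2 (Completeness).** *If the formula is satisfiable, then $OPT\ge q(m)\,n_0$.*

*Proof.* Seed all providers and relays whose labels agree with a satisfying labeling and whose sets come from the partition of $\Omega$. This meets both budgets exactly. Each target has exactly one seeded relay pointing to it, and all $d$ providers of that relay are seeded. □

**Lemma 4.3 (Soundness).** *If the formula is unsatisfiable, then $OPT\le(1-e^{-\Gamma}+(d+5)\eta)\,n_0$.*

*Proof.* Fix a feasible solution $(X,Y)$.

*Step 1: collisions contribute little.* For $S\in\mathcal S$, let $A_S$ consist of the pairs $(u,\ell)$ such that $X$ contains some $(i,j,u,\ell,S)$. Then $\sum_S|A_S|\le k|U|K$.

Call $(r,S)$ *bad* if the test in $r$ collides in $A_S$, and *good* otherwise. By Lemma 2.2, the number of bad pairs is at most

$$|\mathcal T|\,\big(dkK/L+QKd^2L^2s\big)=2\eta|\mathcal T|K.$$

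Relays belonging to $(r,S)$ reach only the $n_0/(|\mathcal T|K)$ targets in $\{r\}\times S\times\Omega$. So bad pairs account for at most $2\eta n_0$ targets. A relay belonging to a good pair has at most one provider in $X$, because two would form a collision.

*Step 2: the provider budget.* Call a triple $(r,S,i)$ *open* if $X$ contains $(i,j_i,u_i,\ell,S)$ for some $\ell$. A provider with first coordinate $i$ opens exactly $|\mathcal T|/(k_i|U|)$ triples. Therefore

$$\sum_{(r,S,i)\text{ open}}k_i\le |X|\,|\mathcal T|/|U|\le k|\mathcal T|K.\tag{6}$$

*Step 3: the coverage gap for users.* Consider a good pair $(r,S)$, and let $t_{r,S}K$ be the number of its relays in $Y$. Let $I_{r,S}\subseteq\Omega$ be the random union of the sets $S'$ over its influenced relays.

If no triple $(r,S,i)$ is open, then $I_{r,S}$ is empty. Otherwise, choose an open triple with the largest $m_i$. By Step 1, each seeded relay of the pair is influenced with probability at most $m_i$. Lemma 2.3, Jensen's inequality, (4) and (5) give

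$$\frac{\mathbb E|I_{r,S}|}{|\Omega|}\le1-e^{-m_it_{r,S}}+\delta\le(\eta+\delta)k_i+\mu\,t_{r,S}.$$

The user budget gives $\sum t_{r,S}\le|\mathcal T|K$. Summing over good pairs, and using (6), (5) and $\delta k=\eta$, we get

$$\frac1{|\mathcal T|K}\sum_{(r,S)\text{ good}}\frac{\mathbb E|I_{r,S}|}{|\Omega|}\le(\eta+\delta)k+\mu\le\Gamma+(d+1)\eta.\tag{7}$$

*Step 4: the coverage gap for providers.* Fix $r$, $\omega'$ and the outcomes of all links. Let $J$ be the number of sets $S$ for which $(r,S)$ is good and $\omega'\in I_{r,S}$. A target $(r,\omega,\omega')$ is reached through a good pair exactly when $\omega$ lies in one of these $J$ sets. By Lemma 2.3, this holds for at most a $1-e^{-J/K}+\delta$ fraction of the $\omega$.

The average of $J/K$ over $r$, $\omega'$ and the outcomes is the left side of (7). By Jensen's inequality, good pairs reach at most $(1-e^{-\Gamma}+(d+2)\eta)n_0$ targets in expectation. Adding $2\eta n_0$ for bad pairs and $\eta n_0$ for the relays themselves proves the lemma. □

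*Proof of Theorem 4.1.* The ratio of the two bounds is $\tau(m)+(d+5)\eta/q(m)$, which is less than $\tau(m)+\epsilon$ for small $\eta$. □

On these instances $\sigma$ can be computed exactly in polynomial time. A randomized polynomial-time algorithm with expected ratio $\tau(m)+\epsilon$ would therefore imply NP = RP.

## 5 APPROXIMATION ALGORITHM

We now show that the losses in Section 4 are the only ones. A *plan* consists of a set $X$ of $b_c$ providers and numbers $y_{cv}\in[0,1]$ that vanish for $c\notin X$ and sum to at most $b_v$. Its value is

$$\mathrm{val}(y)=n\cdot\mathbb E_R\,\Phi(z^R),\qquad\text{where } z^R_c=\sum_{v\in R}M_{cv}y_{cv}.$$

We first show that a good plan exists. We then show how to compete with every plan.

### 5.1 From one user to many

Definition (1) concerns one user, whereas an RR-set may contain many users who share providers in an arbitrary pattern. The next lemma handles all such patterns. It is the source of the constant $1/2$ in Theorem 1.1.

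**Lemma 5.1 (Merging).** *Let $t\in[0,1/2]$ and $q,q'\in[0,1]$. If $\Phi(z)\ge tq$ and $\Phi(z')\ge tq'$, then $\Phi(z+z')\ge t(q+q'-qq')$.*

*Proof.* Since $\Phi$ is continuous and monotone, we may scale $z$ and $z'$ down until both hypotheses are equalities. Put $a_c=1-e^{-z_c}$ and $g=\sum_ca_c$, and define $a'_c$ and $g'$ likewise. As $t\le1/2$, we have $g,g'\le\ln2<1$. Moreover,

$$\sum_c\big(1-e^{-z_c-z'_c}\big)=g+g'-\sum_ca_ca'_c\ge g+g'-gg'.$$

By convexity, $e^{gg'}-1\le g'(e^g-1)\le(e^{g'}-1)(e^g-1)$. Therefore

$$\begin{aligned}1-\Phi(z+z')&\le e^{-g-g'}\big(1+(e^g-1)(e^{g'}-1)\big)\\&=(1-tq)(1-tq')+t^2qq'.\end{aligned}$$

So $\Phi(z+z')\ge t(q+q'-2tqq')\ge t(q+q'-qq')$. □

**Lemma 5.2 (A good plan).** *Every instance of AIM($\mathcal M$) has a plan of value at least $t\cdot OPT$, where $t=\min\{\tau(\mathcal M),1/2\}$.*

*Proof.* Let $(X^*,Y^*)$ be optimal, with $|X^*|=b_c$. Remove from $Y^*$ all users who have no link from $X^*$. The links from $X^*$ to a remaining user $v$ form a profile $m^v\in\mathcal M$. Let $(y_{cv})_c$ be a maximizer in (1) for this profile, and set all other entries of $y$ to zero. This is a plan.

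The vector $z^v=(M_{cv}y_{cv})_c$ satisfies $\Phi(z^v)\ge t\,q(m^v)$, and $z^R=\sum_{v\in R\cap Y^*}z^v$. Repeated use of Lemma 5.1 gives

$$\Phi(z^R)\ge t\Big(1-\prod_{v\in R\cap Y^*}\big(1-q(m^v)\big)\Big).\tag{8}$$

Take expectations and compare with (3). □

### 5.2 Algorithm design

Fix $\epsilon\in(0,1)$ and let $\alpha=\lceil\epsilon^{-2}\rceil$. As in AIM-$\alpha$, we enumerate sets of $\alpha$ providers. Here, however, a concave program spends the rest of the budget, and $\alpha$ affects only an additive error.

**Algorithm 1.**

1. Sample $\theta=\lceil(nb_cb_v/\epsilon)^2(n+n_c)\rceil$ RR-sets. Let $\hat\sigma$ be (3) with the expectation replaced by the sample average.
2. For each $X_0\subseteq C$ of size $\min\{\alpha,b_c\}$, maximize
$$\Psi(x,y)=\frac n\theta\sum_{R\text{ sampled}}\Big[1-\exp\Big(-\sum_cx_c\big(1-e^{-z^R_c/x_c}\big)\Big)\Big]$$
to additive accuracy $\epsilon\max_{c,v}M_{cv}$, subject to
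   - $0\le y_{cv}\le x_c\le1$, $\ \sum_cx_c\le b_c$ and $\sum_{c,v}y_{cv}\le b_v$;
   - $x_c=1$ for $c\in X_0$;
   - $s_c:=\sum_vy_{cv}\le x_cb_v/\alpha$ for $c\notin X_0$.

   Terms with $x_c=0$ are zero. Keep the best solution $(x,y)$ found.
3. Put each $c$ into a set $Z$ independently with probability $x_c$. Define
$$u_v=1-\prod_{c\in Z}\Big(1-\frac{y_{cv}}{x_c}\Big),\quad \beta_1=\max\Big\{1,\frac{|Z|}{b_c}\Big\},\quad \beta_2=\max\Big\{1,\sum_{c\in Z}\frac{s_c}{x_cb_v}\Big\}.$$
4. Let $X$ be a uniformly random subset of $Z$ of size $\min\{|Z|,b_c\}$. Obtain $Y$ by pipage rounding of $u/\beta_2$ for the function $\hat\sigma(X,\cdot)$. Return $(X,Y)$.

The output is feasible because $\sum_vu_v\le\beta_2b_v$.

The function $x(1-e^{-z/x})$ is the perspective of a concave function, and its partial derivatives lie in $[0,1]$. Hence $\Psi$ is concave and Lipschitz, and the ellipsoid method solves each program in polynomial time. The total running time is $n_c^{\alpha}$ times a polynomial in the input size and $1/\epsilon$.

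**Lemma 5.3 (Performance).** *For every instance and every plan $y^\circ$, Algorithm 1 satisfies $\mathbb E\,\sigma(X,Y)\ge\mathrm{val}(y^\circ)-8\epsilon\cdot OPT$.*

*Proof. Sampling.* Seeding the two ends of one link shows that $OPT\ge\max M_{cv}$. So for a feasible solution, each term in the average $\hat\sigma$ lies in $[0,nb_cb_v\cdot OPT]$. There are at most $2^{n+n_c}$ solutions. The maximal form of Hoeffding's inequality gives

$$\mathbb E\max_{\text{feasible}}|\hat\sigma-\sigma|\le nb_cb_v\cdot OPT\sqrt{\frac{\ln 2^{n+n_c+1}}{2\theta}}\le\epsilon\cdot OPT.\tag{9}$$

In particular, the optimum $\widehat{OPT}$ of $\hat\sigma$ has expectation at most $2\cdot OPT$.

*The program.* Let $x^\circ$ be the indicator vector of the plan's providers. Take $X_0$ to be the $\min\{\alpha,b_c\}$ of them with the largest $\sum_vy^\circ_{cv}$. Then $(x^\circ,y^\circ)$ is feasible, and its objective has expectation $\mathrm{val}(y^\circ)$. Thus

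$$\mathbb E\,\Psi(x,y)\ge\mathrm{val}(y^\circ)-\epsilon\cdot OPT.\tag{10}$$

*Rounding.* Now fix the sample, and let $F_Z$ be the multilinear extension of $\hat\sigma(Z,\cdot)$. Given $Z$, mark each pair $(c,v)\in Z\times V$ independently with probability $y_{cv}/x_c$. Users then occur in marked pairs independently, with probabilities $u_v$. Counting only the marked pairs in (3), we obtain

$$\mathbb E\,F_Z(u)\ge\frac n\theta\sum_R\Big[1-\prod_c\Big(1-x_c\Big(1-\prod_{v\in R}\big(1-M_{cv}y_{cv}/x_c\big)\Big)\Big)\Big]\ge\Psi(x,y).$$

The last step applies $1-a\le e^{-a}$ twice.

*Restoring the budgets.* Let $H=\mathbb E[\hat\sigma(X,Y)\mid Z]$. By submodularity, passing from $Z$ to $X$ retains at least a $1/\beta_1$ fraction of the value in expectation. By Section 2.1, scaling and rounding $u$ retains at least a $1/\beta_2$ fraction. So $\beta_1\beta_2H\ge F_Z(u)$. Since $H\le\widehat{OPT}$,

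$$H\ge F_Z(u)-(\beta_1\beta_2-1)\,\widehat{OPT}.$$

Each $\beta_i$ is the maximum of $1$ and a random variable of mean at most $1$. For $\beta_1$, that variable has variance $0$ if $b_c\le\alpha$, and at most $1/b_c$ otherwise. For $\beta_2$, the variance is at most

$$\sum_{c\notin X_0,\ x_c>0}\frac{s_c^2}{x_cb_v^2}\le\sum_c\frac{s_c}{\alpha b_v}\le\frac1\alpha.$$

Hence $(\mathbb E\beta_i^2)^{1/2}\le1+\epsilon$ for $i=1,2$, and Cauchy–Schwarz gives $\mathbb E[\beta_1\beta_2]\le1+3\epsilon$. So $\mathbb EH\ge\Psi(x,y)-3\epsilon\,\widehat{OPT}$. Averaging over the sample and using (9) and (10) completes the proof. □

Lemmas 5.2 and 5.3, with $\epsilon/8$ in place of $\epsilon$, prove part 2 of Theorem 1.1.

## 6 EXPLICIT THRESHOLDS

We now prove Theorem 1.2. For the profile $(p,\dots,p)$ of length $d$, the uniform $y$ is optimal in (1) by concavity and symmetry. This gives the $d$-th term of (2). Letting $d\to\infty$ shows that

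$$\tau_p\le1-e^{-p}.\tag{11}$$

**(a) At most $\Delta$ links.** The profile $(1)$ has $\tau=\kappa$. The profile of $\Delta$ entries equal to $p$ has $\tau\to1/\Delta$ as $p\to0$. By Theorem 1.1, it remains to show that $\tau(m)\ge\min\{\kappa,1/\Delta\}$ for every allowed profile.

Let $\Delta\ge3$. For $a\in[0,1]$,

$$\phi'(a)=e^{-a-(1-e^{-a})}\ge e^{-2a}\ge(1-a)^{\Delta-1}.$$

Integrating up to $a=\max_im_i$ gives $\phi(a)\ge(1-(1-a)^\Delta)/\Delta\ge q(m)/\Delta$. So it suffices to put all of $y$ on the strongest link.

For $\Delta\le2$, the claim is the following lemma, which is proved in the appendix.

**Lemma 6.1.** *Every profile with at most two entries has $\tau(m)\ge\kappa$.*

**(b) Probabilities at least $p$.** Let $t=\min\{\kappa,\tau_p\}$. The family contains $(1)$ and every $(p,\dots,p)$, so $\tau(\mathcal M)\le t$. It suffices to show that

$$\Phi(m/d)-t\,q(m)\ge0\qquad\text{for all }m\in[p,1]^d.$$

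The left side is concave in each coordinate, so we may assume $m\in\{p,1\}^d$. If all entries equal $p$, the inequality follows from (2).

Otherwise $q(m)=1$. Put $a=\min\{p,1-1/e\}$, so that $t\le1-e^{-a}$ by (11). By monotonicity, $\Phi(m/d)\ge1-e^{-g}$, where

$$g=(1-e^{-1/d})+(d-1)(1-e^{-a/d}).$$

We need $g\ge a$, which is clear for $d=1$. For $d\ge2$, the bound $1-e^{-x}\ge x-x^2/2$ gives

$$d(g-a)\ge1-a-\frac{a^2}2-\frac{1-a^2}{2d}\ge\frac34-a-\frac{a^2}4>0,$$

because $a<0.633$.

**(c) Probabilities equal to $p$.** Here $\tau(\mathcal M)=\tau_p$. Only the algorithm for $\tau_p>1/2$ needs a further argument. First, $\tau_p\le1-e^{-3/4}\approx0.5276$ for every $p$:

- For $p\le0.75$, use (11).
- For $0.75\le p\le0.81$, the term $d=3$ of (2) is at most $\Phi(0.27,0.27,0.27)/(1-0.25^3)<0.517$.
- For $p\ge0.81$, the term $d=1$ is at most $\phi(0.81)/0.81<0.526$.

Now let $\tau_p>1/2$, so that $p>\ln2$ by (11). We claim that the plan of Lemma 5.2 satisfies (8) with $t=\tau_p$. If $|R\cap Y^*|\le1$, this follows from (1). Otherwise $\sum_cz^R_c\ge2p$, and subadditivity of $1-e^{-x}$ gives

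$$\Phi(z^R)\ge\phi(2p)\ge1-e^{-3/4}\ge\tau_p.$$

So the plan has value at least $\tau_p\cdot OPT$, and Lemma 5.3 applies. This completes the proof of Theorem 1.2. □

## 7 THE SETTING OF LIN AND LUI

### 7.1 Random link probabilities

The experiments of [12] fix both graphs and draw the link probabilities from $U[0,1]$. Weak links and high degrees may then occur together. Nevertheless, a constant ratio is achievable on every network.

**Theorem 7.1 (Random links).** *Let the social network, the set of links and the budgets be arbitrary. Draw the link probabilities independently from $U[0,1]$ and reveal them to the algorithm.*

1. *Under the IC or LT model, a randomized polynomial-time algorithm achieves $\mathbb E\,\sigma(X,Y)\ge0.403\cdot\mathbb E\,OPT$.*
2. *Under the IC model, for any fixed $\epsilon>0$, no such algorithm achieves $(\kappa+\epsilon)\cdot\mathbb E\,OPT$ on all networks, unless NP = RP.*

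Probabilities are read to polynomially many bits. This changes spreads by exponentially small amounts, which the slack in the proof absorbs.

*Proof.* (1) Let $(X^*,Y^*)$ be optimal for $M$, with $|X^*|=b_c$. Given $M$, declare each link *live* independently with probability $M_{cv}$. Then draw $M'_{cv}$ independently from $U[1/2,1]$ for live links and from $U[0,1/2]$ for the others. Unconditionally, links are live independently with probability $1/2$. So $M'$ has the same distribution as $M$.

Build a plan for $M'$ on the providers $X^*$. Each $v\in Y^*$ divides one unit equally among her live links from $X^*$, if she has any.

Condition on $M$, the live links and $R$. Suppose some $v\in R\cap Y^*$ has $d\ge1$ such links, with new probabilities $m'_1,\dots,m'_d$. By concavity of $1-e^{-x}$,

$$\Phi(z^R)\ge1-\exp\Big(-\frac1d\sum_i\big(1-e^{-m'_i}\big)\Big)\ge\frac1d\sum_i\phi(m'_i).$$

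Since $\phi$ is concave, the expectation of the right side is

$$2\int_{1/2}^1\phi\ \ge\ \frac{\phi(1/2)+2\phi(3/4)+\phi(1)}4>0.4034.$$

By (3), given $M$, such a user exists with probability $OPT(M)/n$. So the best plan for $M'$ has expected value at least $0.4034\cdot\mathbb E\,OPT$. Apply Lemma 5.3 to $M'$ with a small constant $\epsilon$.

(2) Use the construction of Section 4 with $m=(1)$. Replace each relay by $\lceil1/\eta\rceil$ identical copies before choosing $N$, and draw all link probabilities at random. In the unsatisfiable case, the proof of Lemma 4.3 gives $OPT\le(\kappa+6\eta)n_0$ for every draw. In the satisfiable case, seeding the best copy of each required relay gives $\mathbb E\,OPT\ge(1-\eta)n_0$.

Spreads never exceed $2n_0$. So for small $\eta$, the assumed algorithm exceeds $(\kappa+7\eta)n_0$ with constant probability on satisfiable formulas, and never on unsatisfiable ones. This puts 3SAT in RP. □

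### 7.2 A bad instance for AIM-$\alpha$ and AIM-$\emptyset$

A sharper analysis of the algorithms in [12] cannot give our constants. Consider these algorithms with exact spreads in place of all estimates. Let $b_c=k\ge\max\{2,\alpha\}$ and $b_v=k^2$. All probabilities are one, and each user follows at most one provider. There are three kinds of providers.

- Each of $k$ *good* providers has $k$ followers. Each follower points to a private audience of $k$ users.
- There are $\alpha$ groups of $k$ *decoys*. Each decoy has $k^2$ followers. All followers in a group point to one shared audience of $2k^2$ users.
- Each of $k^2$ *small* providers has one follower, who points to a private audience of $2k$ users.

The good providers give $OPT\ge k^3$. Any solution without a good provider has spread at most $2\alpha k^2+2k^2+k^2$.

The best $\alpha$-sets take one decoy from each group, and they are never pruned. Decoys also have the largest values of $\sigma(\{c\},V)$. So the basic solution, and every candidate assembled from top-ranked providers or sets, uses only decoys.

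The remaining candidates choose providers for a given set of users. That set comes either from the basic solution or from greedy selection with all providers seeded. In the latter case, greedy takes one follower per decoy group and then followers of small providers. In both cases, good providers have zero marginal gain.

If ties are broken against good providers, both algorithms therefore have ratio at most $(2\alpha+3)/b_c$. On the same instance, Algorithm 1 guarantees $\kappa-8\epsilon$.

## 8 RELATED WORK

The layout of providers, relays and targets in Section 4 follows Chen et al. [7], as does the use of multi-prover soundness to isolate one provider per user. Their users have $k$ links of probability $1/k$, which gives a gap of about $e/((e-1)k)$. Lowering these probabilities already gives the bound $1/\Delta+\epsilon$ in Theorem 1.2(a).

Rubinstein, Seeman and Singer [14] proved that non-stochastic adaptive seeding under a knapsack constraint cannot be approximated beyond $\kappa$ unless P = NP; see also the account in [6]. That problem resembles AIM with deterministic links and one shared budget. The case $m=(1)$ of Theorem 4.1, and its nested coverage loss, should be credited to them. With deterministic links, a second provider is worthless to a user. The prices of Section 4.1 and the merging lemma address the case in which it is useful.

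Concave objectives of Poisson type go back to Dughmi, Roughgarden and Yan [8] and were used for seeding in [2, 7]. Barman, Fawzi and Fermé [3] obtained tight Poisson-type thresholds for one-layer concave coverage problems. Theorem 1.1 is a result in that spirit for two layers, where the objective is not jointly submodular.

## 9 CONCLUSION

Under the IC model, the approximability of AIM($\mathcal M$) is exactly the single-user quantity $\tau(\mathcal M)$ whenever this quantity is at most $1/2$. This settles the cases of bounded user degree and of link probabilities bounded below. A short additional argument settles equal link probabilities.

Three questions remain open.

- **Other families with $\tau(\mathcal M)>1/2$.** The formula cannot hold for all of them. Single links of probability $0.1$ have $\tau>0.9$, yet they encode maximum coverage when each provider has many followers and $b_v=n$.
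- **Random links.** For $U[0,1]$ probabilities, we have not closed the gap between $0.403$ and $\kappa$.
- **The LT model.** Our algorithm applies to it, but our lower bound does not.

## APPENDIX

**Proof of Lemma 2.2.** Fix any labeling of $U$, and give each $w$ the most common projection of its neighbors' labels. Two distinct random neighbors of $w$ have equal projections with probability at most the fraction of satisfied edges at $w$. So, for fixed $i\ne j$, positions $i$ and $j$ of a random test agree with probability at most $s$.

Call $u$ *heavy* if it has more than $L$ labels in $A$. A random test contains a heavy vertex with probability at most $h|A|/(L|U|)$.

Give each vertex a random label from its list in $A$, or any label if the list is empty. A collision at positions $i,j$ between non-heavy vertices becomes an agreement with probability at least $1/L^2$. So such collisions occur in at most an $L^2s$ fraction of the tests. Sum over $i$ and $j$. □

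**Proof of Lemma 2.3.** Take an instance from Theorem 2.1, with $h$ and $s$ chosen below. Let $\Omega$ consist of the pairs $(r,f)$, where $r$ is an $h$-test and $f:\Sigma\to[h]$. For $(u,\ell)\in U\times\Sigma$, let

$$S_{u,\ell}=\{(r,f):\ u=u_i\text{ and }f(\pi_{uw}(\ell))=i\text{ for some }i\}.$$

Put $K=|U|$ and $Q=|\Sigma|$. Each set has density $(h/K)(1/h)=1/K$. The sets of a satisfying labeling cover $(r,f)$ exactly once, at position $i=f(\ell(w))$.

In the unsatisfiable case, let $A$ index $\beta K$ sets. We may assume $\beta\le\beta_0=\ln(1/\delta)$, since otherwise the bound is trivial. Let $j_r$ be the total number of labels that $A$ gives to $u_1,\dots,u_h$. Then $\mathbb E_rj_r=h\beta$.

If $r$ does not collide, $(r,f)$ is uncovered whenever $f$ avoids one prescribed value at each of at most $j_r$ arguments. This has probability at least $(1-1/h)^{j_r}$. By Jensen's inequality and Lemma 2.2, the covered fraction is at most

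$$1-(1-1/h)^{h\beta}+h\beta_0/L+h^2L^2s.$$

Choose $h$ so that $(1-1/h)^{h\beta}\ge e^{-\beta}-\delta/3$ on $[0,\beta_0]$. Then choose $L$, and finally $s$, so that each of the last two terms is at most $\delta/3$. □

**Proof of Lemma 6.1.** Let the entries be $a\ge b$, with $b=0$ for a single link. We use only $y=(1,0)$ and $y=(2/3,1/3)$. It suffices to show that at least one of

$$f_1(a,b)=\phi(a)-\kappa(a+b-ab),\qquad f_2(a,b)=\Phi(2a/3,\,b/3)-\kappa(a+b-ab)$$

is nonnegative. Both functions are concave in each variable separately.

*The diagonal.* Let $P=(2P_1+P_2)/3$, where $P_1,P_2$ are independent Poisson variables of mean one. Then

$$\psi(b):=\frac{\Phi(2b/3,\,b/3)}b=\mathbb E\int_0^Pe^{-bx}\,dx,$$

so $\psi$ is convex. We have $\psi(0.42)\approx0.74432$ and $\psi'(0.42)\approx-0.47328$. The tangent at this point exceeds $0.943>2\kappa$ at $b=0$, and exceeds $0.469>\kappa$ at $b=1$. Hence $\psi(b)\ge\kappa(2-b)$, which says that $f_2(b,b)\ge0$ on $[0,1]$.

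*Two rules.*

- If $f_2(a_0,b_0)\ge0$ with $b_0\le a_0$, then $f_2\ge0$ on the triangle $b_0\le b\le a\le a_0$. This follows from the diagonal, using concavity first in $b$ along $a=a_0$ and then in $a$.
- If $f_1(a_0,b_0)\ge0$, then $f_1\ge0$ whenever $a\ge a_0$ and $b\le b_0$. This holds because $f_1(1,b)=0$, and $f_1$ is concave in $a$ and nonincreasing in $b$.

Five evaluations now cover all of $0\le b\le a\le1$.

| Evaluation | Region covered |
|---|---|
| $f_2(0.5,\,0)\approx0.0126$ | $a\le0.5$ |
| $f_1(0.5,\,0.35)\approx0.0090$ | $a\ge0.5,\ b\le0.35$ |
| $f_2(0.75,\,0.35)\approx0.0032$ | $a\le0.75,\ b\ge0.35$ |
| $f_1(0.75,\,0.48)\approx0.0024$ | $a\ge0.75,\ b\le0.48$ |
| $f_2(1,\,0.48)\approx0.0012$ | $b\ge0.48$ |

□
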